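# Bootstrapping Compound Distributions: Sharp Conditions on the Claim Number

Claude

*Autonomous unpublished manuscript*

**Abstract:** Beutner and Zähle (2018) proved that the compound distribution functional is uniformly quasi-Hadamard differentiable, from a sup-norm with polynomial weight of order λ to one of order κ < λ, if the claim number N has a moment of order (1+λ)∨2. For nondegenerate claims with a moment of order λ∨2, we show that the critical order is 1 + κ/(λ∧1) − (λ∧1)/2, for all 0 ≤ κ ≤ λ. For nondegenerate i.i.d. claims with a moment of order 2λ > 2, we then characterize the central limit theorem for the plug-in estimator and the consistency of Efron's bootstrap in the space of càdlàg functions that are o(|x|^(−κ)). If the claims have nonzero mean, both hold exactly when k^(κ+1/2) P[k ≤ N ≤ k+√k] → 0. If the claims are centered and 0 < κ < 1, the central limit theorem and bootstrap consistency in probability hold exactly when P[N > k] = o(k^(−(1+κ)/2)), whereas almost sure consistency is equivalent to a strictly stronger series condition.

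**Keywords:** compound distribution; collective risk; weighted sup-norm; uniform quasi-Hadamard differentiability; almost sure bootstrap; concentration function

## 1. Introduction

In the collective risk model, the total claim is a sum of $N$ independent claims with distribution function $F$. The claim number $N$ is independent of the claims and has a known counting density $p=(p_k)_{k\ge0}$. The distribution function of the total claim is

$$\mathcal C_p(F):=\sum_{k\ge0}p_kF^{*k}.$$

It is estimated by $\mathcal C_p(\widehat F_n)$, where $\widehat F_n$ is the empirical distribution function of observed claims $X_1,\dots,X_n$. Since the tails are of particular interest, errors are measured in the norms $\|v\|_\lambda:=\sup_x\phi_\lambda(x)|v(x)|$, where $\phi_\lambda(x):=(1+|x|)^\lambda$. With $v*G:=\int v(\cdot-y)\,dG(y)$, the formal derivative of $\mathcal C_p$ at $F$ is

$$\dot{\mathcal C}_{p;F}(v):=\sum_{k\ge1}kp_k\,v*F^{*(k-1)}.\tag{1}$$

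Pitts (1994) established differentiability in such norms and derived a functional central limit theorem and bootstrap confidence bands. Beutner and Zähle (2018, Proposition 2) extended this to uniform quasi-Hadamard differentiability from $\|\cdot\|_\lambda$ to $\|\cdot\|_\kappa$, assuming $\kappa<\lambda$ and $\mathbb E[N^{(1+\lambda)\vee2}]<\infty$. Their delta-method then yields almost sure bootstrap consistency (their Corollary 2). We are not aware of weaker conditions in the literature for these weighted results, or of necessary ones.

Formula (1) involves a weighted renewal measure. Borovkov and Borovkov (2014) found the local asymptotics of such measures for a fixed step distribution with positive mean. In the finite variance case, they assume that the weights are locally constant on average at scale $\sqrt k$. The same scale appears below, but we need bounds that hold for arbitrary weights and uniformly over the step distribution.

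This article determines how far Proposition 2 and Corollary 2 of Beutner and Zähle (2018) can be improved for nondegenerate claims. Theorem 1 identifies the critical moment of $N$ for uniform differentiability at claim distributions of finite variance, and it admits $\kappa=\lambda$. Theorems 2 and 3 concern i.i.d. claims with a moment of order $2\lambda>2$. They give necessary and sufficient conditions for the statistical conclusions themselves, so their lower bounds apply to every method of proof. For nonzero mean, what matters is the mass that $p$ puts on windows of length $\sqrt k$. For mean zero and $0<\kappa<1$, the bootstrap can be consistent in probability and yet fail to converge for almost every sample sequence. Such a gap is known to arise when the observations lack moments (Giné and Zinn 1989, 1990). Here it occurs even for bounded observations and is caused by the functional.

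Section 2 states the results and gives examples, Section 3 contains the proofs, and Section 4 concludes. Appendix A recalls the required facts on convergence in distribution, and Appendix B provides three estimates for random walks.

## 2. Main Results

Throughout, $\lambda>0$ and $0\le\kappa\le\lambda$. Let $\mathbf F_\lambda$ be the set of distribution functions $G$ with $\int\phi_\lambda\,dG<\infty$. Let $\mathbf D_\kappa$ be the Banach space of càdlàg functions $v$ with $\phi_\kappa(x)v(x)\to0$ as $|x|\to\infty$, normed by $\|\cdot\|_\kappa$. A distribution function is *nondegenerate* if it is not that of a point mass.

Fix $F\in\mathbf F_\lambda$. Call $(G_n,v_n,\varepsilon_n)$ *admissible* if $G_n$ and $G_n':=G_n+\varepsilon_nv_n$ lie in $\mathbf F_\lambda$, $\|G_n-F\|_\lambda\to0$, $0<\varepsilon_n\to0$, and $v_n$ converges to some $v$ in $\mathbf D_\lambda$. We say that $\mathcal C_p$ is *uniformly $(\lambda,\kappa)$-differentiable* at $F$ if

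$$\mathcal C_p(G)-\mathcal C_p(G')\in\mathbf D_\kappa\quad\text{for all }G,G'\in\mathbf F_\lambda,\tag{2}$$

and there is a continuous map $D:\mathbf D_\lambda\to\mathbf D_\kappa$ such that every admissible sequence satisfies

$$\big\|\varepsilon_n^{-1}\big(\mathcal C_p(G'_n)-\mathcal C_p(G_n)\big)-D(v)\big\|_\kappa\to0.\tag{3}$$

We omit "uniformly" if (3) is required only for $G_n=F$. This is (uniform) quasi-Hadamard differentiability with trace $\mathbf D_\kappa$ in the sense of Beutner and Zähle (2018, Definition A1). They allow all directions of finite norm, but differences of elements of $\mathbf F_\lambda$ always lie in the closed subspace $\mathbf D_\lambda$, so no admissible sequence is lost.

### 2.1. The Critical Moment

Set

$$\rho:=1+\frac{\kappa}{\lambda\wedge1}-\frac{\lambda\wedge1}{2}.$$

Thus $\rho=\kappa+\frac12$ for $\lambda\ge1$, and $\rho<(1+\lambda)\vee2$ in all cases.

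**Theorem 1.** *Let $F\in\mathbf F_\lambda$ be nondegenerate.*

*(i) Assume $\mathbb E[N^\rho]<\infty$. If $\lambda=1$, assume $\mathbb E[N^r]<\infty$ for some $r>\rho$. Then $\mathcal C_p$ is uniformly $(\lambda,\kappa)$-differentiable at $F$, with derivative (1).*

*(ii) If $F$ has finite variance and $\mathcal C_p$ is uniformly $(\lambda,\kappa)$-differentiable at $F$, then $p_k=O(k^{-\rho})$.*

The counting density on the powers of two with $p_{2^j}$ proportional to $j2^{-j\rho}$ has all moments of order less than $\rho$, and it violates the conclusion of (ii). Hence $\rho$ cannot be lowered at any such $F$.

### 2.2. The Case of Claims with Nonzero Mean

Let $X_1,X_2,\dots$ be i.i.d. with distribution function $F\in\mathbf F_{2\lambda}$. Let $\widehat F_n^*$ be the empirical distribution function of Efron's bootstrap sample, and let $B_F$ be an $F$-Brownian bridge. Put

$$Z_n:=\sqrt n\big(\mathcal C_p(\widehat F_n)-\mathcal C_p(F)\big),\qquad Z_n^*:=\sqrt n\big(\mathcal C_p(\widehat F_n^*)-\mathcal C_p(\widehat F_n)\big).$$

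The symbol $\rightsquigarrow$ denotes convergence in distribution for the open-ball σ-algebra. Convergence in $\mathbf D_\kappa$ includes the requirement that the processes and their limit take values in that space.

The *central limit theorem holds* if $Z_n\rightsquigarrow\dot{\mathcal C}_{p;F}(B_F)$ in $\mathbf D_\kappa$. The bootstrap is *almost surely consistent* if $Z_n^*\rightsquigarrow\dot{\mathcal C}_{p;F}(B_F)$ in $\mathbf D_\kappa$ conditionally on almost every sample sequence. It is *consistent in probability* if every subsequence has a further subsequence along which this holds.

**Theorem 2.** *Let $\lambda>1$ and $0\le\kappa\le\lambda$, and let $F\in\mathbf F_{2\lambda}$ be nondegenerate with nonzero mean. The following are equivalent.*

*(a) The claim number satisfies*

$$k^{\kappa+1/2}\,\mathbb P[k\le N\le k+\sqrt k]\to0.\tag{4}$$

*(b) $\mathcal C_p$ is uniformly $(\lambda,\kappa)$-differentiable at $F$.*

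*(c) $\mathcal C_p$ is $(\lambda,\kappa)$-differentiable at $F$.*

*(d) The central limit theorem holds.*

*(e) The bootstrap is consistent in probability.*

*(f) The bootstrap is almost surely consistent.*

*The implication from (a) to (b), with derivative (1), needs only $F\in\mathbf F_\lambda$ in place of $F\in\mathbf F_{2\lambda}$.*

Differentiability does not involve the sampling scheme, so the sufficient conditions also apply to dependent data.

**Corollary 1.** *Consider either setting of Appendix A, that is, a multiplier bootstrap for i.i.d. data or the blockwise bootstrap for β-mixing data, with $B_F$ and the centering $\widehat C_n$ given there. Let $F$ be nondegenerate. Assume either the moment condition of Theorem 1(i), or that $\lambda>1$, $F$ has nonzero mean and (4) holds. Then $Z_n$ converges in distribution in $\mathbf D_\kappa$ to $\dot{\mathcal C}_{p;F}(B_F)$. So does $\sqrt n(\mathcal C_p(\widehat F_n^*)-\mathcal C_p(\widehat C_n))$, conditionally on almost every sample sequence.*

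### 2.3. The Case of Centered Claims

Keep the i.i.d. setting of Section 2.2. From now on, $m$ ranges over $\{2,4,8,\dots\}$. For $u\ge1$ and $\eta>0$, define

$$Q_m(u):=\max_{t\in\mathbb R}\mathbb P\big[N\in(m,2m]\cap[t,t+m/u]\big],$$

$$A_m(u):=m^{(1+\kappa)/2}u^\kappa Q_m(u),\qquad u_m(\eta):=\inf\{u\ge1:A_m(u)>\eta\},$$

with $\inf\emptyset:=\infty$.

**Theorem 3.** *Let $\lambda>1$ and $0<\kappa<1$, and let $F\in\mathbf F_{2\lambda}$ be nondegenerate with mean zero.*

*(i) Each of the statements (c), (d) and (e) of Theorem 2 is equivalent to*

$$\mathbb P[N>k]=o\big(k^{-(1+\kappa)/2}\big).\tag{5}$$

*(ii) The bootstrap is almost surely consistent if and only if*

$$\sum_m\exp\big(-\eta\,u_m(\eta)^2\big)<\infty\quad\text{for every }\eta>0.\tag{6}$$

*If (6) fails, then for almost every sample sequence $Z_n^*$ has no limit in distribution in $\mathbf D_\kappa$.*

### 2.4. Examples

#### 2.4.1. Regular and Lacunary Claim Numbers

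Take $F$ as in Theorem 2. If $p_k$ is eventually nonincreasing, then $p_k\le2\mathbb P[N>k/2]/k$ for large $k$, and (4) reduces to $\mathbb P[N>k]=o(k^{-\kappa})$. For $\kappa=0$ this is no restriction at all, so $N$ need not have any moment.

If $p_k\sim ck^{-1-\alpha}$, then (4) means $\alpha>\kappa$. Now round this $N$ up to the next power of two. The same moments remain finite, but (4) becomes $\alpha>\kappa+\frac12$. Thus no moment condition of order less than $\kappa+\frac12$ implies the central limit theorem or either kind of bootstrap consistency.

#### 2.4.2. Consistency in Probability but Not Almost Surely

Take $F$ and $\kappa$ as in Theorem 3, for instance with claims uniform on $[-1,1]$. Since $A_m(u)\le u^\kappa A_m(1)$, Condition (6) holds whenever

$$\mathbb P[N>k]=o\big(k^{-(1+\kappa)/2}(\log\log k)^{-\kappa/2}\big).$$

Here $o$ cannot be replaced by $O$. Let $\beta>0$, and let $N$ take the values $2^j$, $j\ge2$, with probabilities proportional to $2^{-j(1+\kappa)/2}(\log j)^{-\beta}$. Then (5) holds, and $A_{2^{j-1}}(u)=cu^\kappa(\log j)^{-\beta}$. Hence (6) holds exactly when $\beta>\kappa/2$.

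For $0<\beta\le\kappa/2$, the functional is quasi-Hadamard differentiable and the bootstrap is consistent in probability, but almost sure consistency fails. So uniformity cannot simply be omitted from the delta-method of Beutner and Zähle (2018). Nor is uniform differentiability at $F$ necessary. By Theorem 1(ii) it fails for every $\beta$, including those for which the bootstrap is almost surely consistent.

## 3. Proofs of Main Results

Fix a nondegenerate $F\in\mathbf F_\lambda$, and let $\mathcal U:=\{G\in\mathbf F_\lambda:\|G-F\|_\lambda\le\delta\}$ with $\delta>0$ small. Positive constants $c,C$ may change from line to line. They do not depend on $k,m,n,x$ or $G\in\mathcal U$.

Let $(S_k)$ be a random walk with step distribution $G$ and $S_0=0$, and set

$$g_k(x)=g_{k,G}(x):=\mathbb E\big[1/\phi_\lambda(x-S_k)\big].$$

Let $a_G$ be the mean of $G$ if $\lambda>1$, and $a_G:=0$ otherwise. Put $\nu:=\lambda\wedge1$ if $\lambda\ne1$. If $\lambda=1$, let $\nu$ be any fixed number in $(0,1)$. Lemma A2 in Appendix B contains the basic bounds on these quantities.

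Covering long windows by short ones gives

$$Q_m(u')\le Q_m(u)\le2(u'/u)\,Q_m(u'),\qquad1\le u\le u'.\tag{7}$$

In particular, changing $u$ by a bounded factor changes $A_m(u)$ by a bounded factor. Condition (4) is equivalent to $A_m(\sqrt m)\to0$, and Condition (5) is equivalent to $A_m(1)\to0$.

### 3.1. Truncation of the Compound Series

For distribution functions $G,G'$, put $G_s:=G+s(G'-G)$. Differentiating the polynomial $s\mapsto G_s^{*k}(x)$ gives

$$G'^{*k}-G^{*k}=k\int_0^1(G'-G)*G_s^{*(k-1)}\,ds.\tag{8}$$

Consequently,

$$|G'^{*k}-G^{*k}|\le k\,\|G'-G\|_\lambda\int_0^1g_{k-1,G_s}\,ds.\tag{9}$$

The next proposition reduces differentiability to estimates for the tail of the series. Truncating the series and approximating by step functions are ideas from Pitts (1994).

**Proposition 1.** *(i) Condition (2) holds if $\mathbb E[N^{\kappa/(\lambda\wedge1)}]<\infty$. It also holds if $\lambda>1$ and $\mathbb P[N>k]=o(k^{-\kappa})$.*

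*(ii) Suppose that*

$$\lim_{K\to\infty}\Big\|\sum_{k>K}kp_k\,g_{k-1,F}\Big\|_\kappa=0.\tag{10}$$

*Then $\dot{\mathcal C}_{p;F}:\mathbf D_\lambda\to\mathbf D_\kappa$ is a bounded linear map. Moreover, (3) holds with $D=\dot{\mathcal C}_{p;F}$ for every admissible sequence satisfying*

$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \varepsilon_n^{-1}\Big\|\sum_{k>K}p_k(G_n'^{*k}-G_n^{*k})\Big\|_\kappa=0.\tag{11}$$

*Here $K$ may be restricted to powers of two.*

*(iii) Conditions (10) and (11) hold for all admissible sequences if*

$$\lim_{K\to\infty}\sup_{G\in\mathcal U}\Big\|\sum_{k>K}kp_k\,g_{k-1,G}\Big\|_\kappa=0.\tag{12}$$

**Proof.** (i) Fix $G\in\mathbf F_\lambda$, on which constants may depend in this part. It suffices to show that $x^\kappa\sum_kp_k\mathbb P[|S_k|>x]\to0$ as $x\to\infty$. Each summand tends to zero.

Under the first assumption, $\mathbb E|S_k|^\lambda\le Ck^{\lambda\vee1}$ gives the summable majorant $Cp_kk^{\kappa/(\lambda\wedge1)}$. Under the second, the terms with $k>x/(1+2|a_G|)$ contribute $o(1)$. For the other $k\ge1$, Lemma A2(iii) gives $x^\kappa\mathbb P[|S_k|>x]\le Ckx^{\kappa-\lambda}\le Ck^{1+\kappa-\lambda}$. This is summable against $p$, because $1+\kappa-\lambda<\kappa$. Dominated convergence applies in both cases.

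(ii) Write $T_Gv:=v*G$. For $G\in\mathcal U$,

$$\phi_\lambda(x)g_{1,G}(x)\le2^\lambda+\phi_\lambda(x)\,\mathbb P[|S_1|>|x|/2]\le C,$$

so $\|T_Gv\|_\lambda\le C\|v\|_\lambda$. For $v=\mathbb 1_{[y,z)}$ we have $T_Gv=G(\cdot-y)-G(\cdot-z)\in\mathbf D_\lambda$, and $T_Gv\to T_Fv$ as $\|G-F\|_\lambda\to0$. These indicators span a dense subspace of $\mathbf D_\lambda$. Hence $T_G$ maps $\mathbf D_\lambda$ into itself, and $(v,G)\mapsto T_G^{k-1}v$ is continuous at every $(v,F)$.

By (8), $\varepsilon_n^{-1}(G_n'^{*k}-G_n^{*k})\to kT_F^{k-1}v$ in $\mathbf D_\lambda$ for each fixed $k$. By (10), the series (1) converges in operator norm. Together with (11), this proves the claim.

(iii) This follows from (9), since $\mathcal U$ is convex. □

### 3.2. The Critical Moment

**Proof of Theorem 1.** (i) We claim that

$$\|g_{k-1,G}\|_\kappa\le Ck^{\kappa/\nu-\nu/2},\qquad k\ge1,\ G\in\mathcal U.$$

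Let $L:=1+8\sup_{G\in\mathcal U}|a_G|$. For $|x|\le Lk^{1/\nu}$, use Lemma A2(i). For larger $|x|$, Lemma A2(ii) with $b=0$ and Lemma A2(iii) give

$$\phi_\kappa(x)g_{k-1}(x)\le C|x|^{\kappa-\lambda}k^{1-\nu/2}\le Ck^{(\kappa-\lambda)/\nu+1-\nu/2}.$$

Since $\nu\le\lambda$, the claim follows. Thus (12) holds if $\mathbb E[N^{1+\kappa/\nu-\nu/2}]<\infty$. This is our assumption, provided $\nu$ is chosen close to $1$ when $\lambda=1$. As $\kappa/(\lambda\wedge1)<\rho$, Proposition 1 completes the proof.

(ii) We first show that, after decreasing $\delta$,

$$\|\mathcal C_p(G')-\mathcal C_p(G)\|_\kappa\le C\|G'-G\|_\lambda,\qquad G,G'\in\mathcal U.$$

Otherwise there are $G_n,G_n'\to F$, at distance $d_n>0$ from each other, for which the ratio $R_n$ of the two norms tends to infinity. Put $\varepsilon_n:=d_n\min\{R_n,d_n^{-1/2}\}$ and $v_n:=(G_n'-G_n)/\varepsilon_n$. This sequence is admissible with $v=0$, and its difference quotients have norm at least one. But $D(0)=0$, as one sees by taking $v_n=0$ in (3). This is a contradiction.

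Let $\|G-F\|_\lambda<\delta$, $b>0$ and $w:=G\mathbb 1_{(-\infty,b)}$. Then $G-\theta w\in\mathcal U$ for small $\theta>0$. By (8), every term of the series $\mathcal C_p(G)-\mathcal C_p(G-\theta w)$ is nonnegative. Keeping only the $k$th term, dividing by $\theta$ and letting $\theta\to0$, we obtain

$$kp_k\,\phi_\kappa(x)\,\mathbb E[w(x-S_{k-1})]\le C\|w\|_\lambda\le C\phi_\lambda(b),\qquad x\in\mathbb R.\tag{13}$$

*The case $\lambda\ge1$.* Fix such a $G$ with finite variance and mean $a\ne0$, by mixing $F$ with a point mass if necessary. Fix $b$ with $G(b-1)\ge\frac12$, so that $w\ge\frac12\mathbb 1_{[b-1,b)}$. By Chebyshev's inequality and the pigeonhole principle, the expectation in (13) is at least $ck^{-1/2}$ at some $x=ka+O(\sqrt k)$. Hence $p_k=O(k^{-\kappa-1/2})$.

*The case $\lambda<1$.* Let $\mu$ be the mean of $F$, and take

$$G:=(1-k^{-1})F+k^{-1}\mathbb 1_{[y,\infty)},\qquad y:=(\delta k/2)^{1/\lambda}.$$

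Then $\|G-F\|_\lambda\le(\phi_\lambda(y)+C)/k<\delta$ for large $k$. Fix a large constant $L$. With probability at least $c$, exactly one of the first $k-1$ steps comes from the point mass, and the sum of the others is within $L\sqrt k$ of $(k-2)\mu$.

Take $b:=4L\sqrt k$ and $x:=y+(k-2)\mu+2L\sqrt k$. On this event $x-S_{k-1}\in[L\sqrt k,3L\sqrt k]$, and on this interval $w\ge\frac12$ for large $k$. Since $x\sim y$, (13) yields $kp_kk^{\kappa/\lambda}\le Ck^{\lambda/2}$, as required. □

### 3.3. A Lower Bound for the Plug-In Estimator

The preceding proof used a direction of constant sign to prevent cancellation between the terms of the series. An empirical process has no constant sign. We recover one by coupling two ordered samples whose laws are contiguous in the sense of Le Cam.

**Proposition 2.** *Let $G_n$ be distribution functions with means $a_n$. Assume that $G_n\to F$ uniformly and that $\sup_n\int|x|^q\,dG_n<\infty$ for some $q>2$. Let $\widehat G_n$ be the empirical distribution function of $n$ independent draws from $G_n$. If $\sqrt n(\mathcal C_p(\widehat G_n)-\mathcal C_p(G_n))$ converges in distribution in $\mathbf D_\kappa$, to any limit, then*

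$$A_{m_n}\big(1+\sqrt{m_n}\,|a_n|\big)\to0$$

*for all powers of two $m_n\le n$ with $m_n\to\infty$. The same holds along subsequences.*

**Proof.** Write $m=m_n$ and $|v|_R:=\sup_{|x|>R}\phi_\kappa(x)|v(x)|$. These seminorms are continuous and measurable, and on $\mathbf D_\kappa$ they decrease to zero as $R\to\infty$. The assumed convergence therefore implies

$$\sqrt n\,\big|\mathcal C_p(\widehat G_n)-\mathcal C_p(G_n)\big|_{\sqrt m/2}\to0\quad\text{in probability}.\tag{14}$$

*Step 1.* Choose $b\in\mathbb R$ and $h\in(0,1]$ with $0<F(b)\le F(b+h)<1$. Let $G_n^+$ be $G_n$ conditioned on $(b,\infty)$, and put

$$G_n':=(1-n^{-1/2})G_n+n^{-1/2}G_n^+.$$

The likelihood ratio of $n$ draws from $G_n'$ with respect to $n$ draws from $G_n$ has second moment

$$\Big(1+\frac{G_n(b)}{n(1-G_n(b))}\Big)^n\le C.$$

By the Cauchy–Schwarz inequality, (14) remains true when $\widehat G_n$ is replaced by the empirical distribution function $\widehat G_n'$ of a sample from $G_n'$. Generate both samples from the same uniform variables by quantile transforms. Then

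$$\sqrt n\,\big|\mathcal C_p(\widehat G_n)-\mathcal C_p(\widehat G_n')\big|_{\sqrt m/2}\to0\quad\text{in probability},\tag{15}$$

and $w:=\widehat G_n-\widehat G_n'\ge0$, because $G'_n\le G_n$.

On $[b,b+h]$ we have $G_n-G_n^+=G_n(b)(1-G_n)/(1-G_n(b))\ge c$ for large $n$. Thus $\int_b^{b+h}w$ is an average of $n$ i.i.d. variables with values in $[0,1]$ and mean $e_n\ge cn^{-1/2}$. Its variance is at most $e_n/n=o(e_n^2)$.

For suitable constants and all large $n$, the following two statements therefore hold together with probability at least $\frac12$:

- $\int_b^{b+h}w\ge cn^{-1/2}$.
- Both $\widehat G_n$ and $\widehat G_n'$ have $q$th absolute moment at most $C$, variance at least $c$, and mean within $Cn^{-1/2}$ of $a_n$.

For the second statement, use the inequalities of Markov and Chebyshev, and the fact that both empirical distribution functions converge uniformly in probability to the nondegenerate $F$. Its three bounds pass to every mixture $H$ of $\widehat G_n$ and $\widehat G_n'$. We work on this event from now on.

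*Step 2.* Put $u:=1+\sqrt m|a_n|$. Choose a nonempty set $I\subset(m,2m]$ of consecutive integers, of diameter at most $m/u$, with $\mathbb P[N\in I]=Q_m(u)$. Let $t:=\min I$. For $k\in I$, the mean of $H^{*(k-1)}$ differs from $ta_n$ by at most

$$Cmn^{-1/2}+(1+m/u)|a_n|\le C\sqrt m.$$

Let $J$ be the interval of length $4\sqrt m$ centered at $ta_n+3\sqrt m$ if $a_n\ge0$, and at $ta_n-3\sqrt m$ otherwise. Then $|x|\ge u\sqrt m$ on $J$.

Lyapunov's central limit theorem holds uniformly under the moment and variance bounds of Step 1. So, for large $n$, $H^{*(k-1)}$ gives mass at least $c$ to the middle half of $J$. The translates of this middle half by elements of $[b,b+h]$ lie in $J$. By (8) and $w\ge0$,

$$\int_J\big(\mathcal C_p(\widehat G_n)-\mathcal C_p(\widehat G_n')\big)\,dx\ge c\sum_{k\in I}kp_k\int_b^{b+h}w\ge c\,m\,Q_m(u)\,n^{-1/2}.$$

Hence, with probability at least $\frac12$, the left-hand side of (15) is at least $c\sqrt m\,Q_m(u)(u\sqrt m)^\kappa=cA_m(u)$. This forces $A_m(u)\to0$. □

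### 3.4. Claims with Nonzero Mean

Let $\lambda>1$, and let $F$ have mean $\mu\ne0$. Since $|a_G-\mu|\le\delta\int1/\phi_\lambda$, we may assume that $|\mu|/2\le|a_G|\le2|\mu|$ on $\mathcal U$. The elements of $\mathcal U$ may be lattice distributions and may have infinite variance, so the following proof avoids local limit theorems.

**Proposition 3.** *Let $G\in\mathcal U$ and $a:=a_G$, and let $d$ be the distance from $x$ to the segment with endpoints $ma$ and $2ma$. Then*

$$\sum_{m<k\le2m}p_k\,g_{k-1}(x)\le C\,Q_m(\sqrt m)\times\begin{cases}m^{-1/2}&\text{always},\\ m^{1/2}d^{-\lambda}&\text{if }d\ge m|a|/2.\end{cases}$$

**Proof.** Write $Q:=Q_m(\sqrt m)$.

*Step 1.* Let $\gamma_i$ be the supremum of $g_{m/2}$ over $[i\sqrt m,(i+1)\sqrt m)$. We show that

$$\sum_{i\in\mathbb Z}\gamma_i\le Cm^{-1/2}.\tag{16}$$

Choose $R$ such that $[-R,R]$ contains the two intervals of Appendix B. Condition on which of the $m/2$ steps fall outside $[-R,R]$, and on their values. Then $S_{m/2}$ is a constant plus a sum of $B$ i.i.d. bounded steps. Here $B$ is binomial, with $m/2$ trials and success probability at least $c$.

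Parts (i) and (ii) of Lemma A2 apply to the bounded steps. Take $b$ there to be their mean and use Chebyshev's inequality. This bounds the conditional expectation of $1/\phi_\lambda(y-S_{m/2})$ by

$$C(1+B)^{-1/2}\big(1+|y-y_0|/\sqrt m\big)^{-(\lambda\wedge2)},$$

where $y_0$ is the conditional mean of $S_{m/2}$. Since $\lambda\wedge2>1$, the suprema of this function over the cells sum to at most $C(1+B)^{-1/2}$, whatever $y_0$ is. Finally, $\mathbb E[(1+B)^{-1}]\le C/m$ gives (16).

*Step 2.* Let $(V_j)_{j\ge m}$ be a random walk with step distribution $G$ and a starting point independent of its steps. Let $\tau\ge m$ be a stopping time, and let $J$ be an interval of length $\sqrt m$. We show that

$$\mathbb E\sum_{m<k\le2m}p_k\,\mathbb 1\{\tau\le k-1,\ V_{k-1}\in J\}\le CQ\,\mathbb P[\tau<2m].\tag{17}$$

Applying Lemma A2(iii) on the ranges $2^ih\le j\le2^{i+1}h$ and summing over $i\ge0$ gives

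$$\mathbb P\big[|S_j|\le j|a|/2\text{ for some }j\ge h\big]\le Ch^{1-\lambda}.$$

Take $h:=\lceil L\sqrt m\rceil$ with a large constant $L$. Then, with probability at least $\frac12$, we have $|S_j|>\sqrt m$ for all $j\ge h$.

Let $\tau_1$ be the first visit of $V$ to $J$ from time $\tau$ on, and let $\tau_{i+1}$ be its first visit from time $\tau_i+h$ on. The strong Markov property gives $\mathbb P[\tau_i<2m]\le2^{1-i}\mathbb P[\tau<2m]$. Every visit counted in (17) lies in some $[\tau_i,\tau_i+h)$ with $\tau_i<2m$. Each such time interval contributes at most $CQ$, which proves (17).

*Step 3.* For $j\ge m$, write $S_j=S'+S''+\widetilde S_j$, where $S'$ and $S''$ are the sums of the first and the second $m/2$ steps. Put $V_j:=S_j-S'$. Integrating out $S'$ and using (16) and (17), we obtain

$$\sum_{m<k\le2m}p_k\,\mathbb E\Big[\frac{\mathbb 1\{\tau\le k-1\}}{\phi_\lambda(x-S_{k-1})}\Big]\le CQm^{-1/2}\,\mathbb P[\tau<2m]\tag{18}$$

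for every stopping time $\tau$ of $V$. The same holds with the roles of $S'$ and $S''$ exchanged. The choice $\tau=m$ proves the first bound.

Now let $d\ge m|a|/2$. If each of $S'$, $S''$ and $\widetilde S_{k-1}$ is within $d/6$ of its mean, then $|x-S_{k-1}|\ge d/2$. These outcomes contribute at most

$$Cd^{-\lambda}\,\mathbb P[m<N\le2m]\le CQm^{1/2}d^{-\lambda}.$$

There remain three exceptional events. For $\widetilde S$, let $\tau$ be the first time at which it is more than $d/6$ from its mean. For $S''$, let $\tau:=m$ if it deviates by more than $d/6$, and $\tau:=\infty$ otherwise. Treat $S'$ in the same way, with the roles exchanged. In each case $\mathbb P[\tau<2m]\le Cmd^{-\lambda}$ by Lemma A2(iii), and (18) gives the second bound. □

**Proof of Theorem 2 and Corollary 1.** Assume (4), so that $\eta_m:=A_m(\sqrt m)\to0$. Then $\mathbb P[m<N\le2m]\le2\eta_mm^{-\kappa}$, and hence $\mathbb P[N>k]=o(k^{-\kappa})$; for $\kappa=0$ the latter is trivial. Thus (2) holds.

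Fix $x$ and $G\in\mathcal U$, and consider

$$\phi_\kappa(x)\sum_{m<k\le2m}kp_k\,g_{k-1}(x).$$

If $d<m|a|/2$, then $m|a|/2<|x|<5m|a|/2$. This happens for at most three values of $m$, and for them Proposition 3 bounds the expression by $C\eta_m$. For all other $m$ we have $1+|x|\le Cd$, and the bound is $C\eta_mm^{1-\kappa}d^{\kappa-\lambda}\le C\eta_mm^{1-\lambda}$.

Summing over $m\ge K$ gives at most $C\sup_{m\ge K}\eta_m$. This proves (12), and hence (b), using only $F\in\mathbf F_\lambda$.

Together with Theorem 1(i) and Lemma A1, this proves Corollary 1. In particular, (a) implies (d) and (f). Clearly (b) implies (c), and (f) implies (e).

Under (d), and by Lemma A1 also under (c), $Z_n$ converges in distribution in $\mathbf D_\kappa$. Proposition 2 with $G_n=F$ gives $A_m(1+\sqrt m|\mu|)\to0$. By (7), this is (a).

Finally, assume (e), and suppose that $A_m(\sqrt m)\ge\eta>0$ for infinitely many $m$. Among the sample sizes $n=m$ of this kind, choose a subsequence along which the bootstrap converges almost surely. For almost every sample sequence, Proposition 2 applies with $G_n=\widehat F_n$, $q=2\lambda$ and $m_n=n$. Since the sample means tend to $\mu\neq0$, this contradicts (7). □

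### 3.5. Centered Claims

When $F$ is centered, the bootstrap resamples from a distribution with a small random mean. The following bound keeps track of that mean.

**Proposition 4.** *Let $\lambda>1$, $0<\kappa<1$, $0<\varepsilon\le1$ and $M>0$. Let $G,G'\in\mathcal U$ satisfy $\int x^2\,dG\le M$ and $\|G'-G\|_\lambda\le M\varepsilon$. Put $a:=a_G$ and $t_m:=1+\varepsilon\sqrt m$. For every power of two $K\ge2$,*

$$\varepsilon^{-1}\Big\|\sum_{k>K}p_k(G'^{*k}-G^{*k})\Big\|_\kappa\le C\sup_{m\ge K}t_m^{\kappa-1}A_m\Big(1+\frac{\sqrt m\,|a|}{t_m}\Big).\tag{19}$$

*The same bound with $t_m=1$ holds for $\|\sum_{k>K}kp_kg_{k-1,G}\|_\kappa$. The constant may depend on $M$, but not on $\varepsilon$ or $K$.*

**Proof.** Fix $r\in(1,\lambda\wedge2)$, and put $b_m:=\sqrt m\,t_m=\sqrt m+m\varepsilon$.

*Step 1.* We show that, for $m<k\le2m$,

$$\varepsilon^{-1}|G'^{*k}(x)-G^{*k}(x)|\le C\,\frac m{b_m}\Big(1+\frac{|x-ka|}{b_m}\Big)^{-r}.\tag{20}$$

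Couple $Y\sim G$ and $Y_s\sim G_s$ by quantile transforms. Since $|y-z|^r\le C\big|\int_y^z|t|^{r-1}dt\big|$, we have

$$\mathbb E|Y_s-Y|+\mathbb E|Y_s-Y|^r\le C\int(1+|t|^{r-1})\,|G_s(t)-G(t)|\,dt\le C\varepsilon.$$

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum\xi_i|^r\le2\sum\mathbb E|\xi_i|^r$ for independent centered variables. Hence, for $j\le2m$, the walk with step distribution $G_s$ satisfies

$$\big(\mathbb E|S_j-ja|^r\big)^{1/r}\le C\big(\sqrt m+m\varepsilon+(m\varepsilon)^{1/r}\big)\le Cb_m.\tag{21}$$

If $\varepsilon\sqrt m\le1$, then $b_m\le2\sqrt m$. Lemma A2(i), Lemma A2(ii) with $b=a$, and (21) show that $kg_{k-1,G_s}(x)$ is bounded by the right-hand side of (20). Now apply (9). The same argument, with $b_m=\sqrt m$, bounds $kg_{k-1,G}$.

If $\varepsilon\sqrt m>1$, then $\varepsilon^{-1}\le2m/b_m$. By (21), both $G^{*k}(x)$ and $G'^{*k}(x)$ differ from $\mathbb 1_{[ka,\infty)}(x)$ by at most $C(1+|x-ka|/b_m)^{-r}$. So (20) holds in this case too.

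*Step 2.* Put $u:=1+m|a|/b_m$ and $y_m:=ub_m=b_m+m|a|$, and let

$$\Sigma_m(x):=\sum_{m<k\le2m}p_k\big(1+|x-ka|/b_m\big)^{-r}.$$

Cover $(m,2m]$ by $\lceil u\rceil$ adjacent intervals of length $m/u$. Within $(m,2m]$, each has $p$-mass at most $Q_m(u)$. If $u>2$, their images under $k\mapsto ka$ are adjacent intervals of length at least $b_m/2$. Since $r>1$, it follows that $\Sigma_m(x)\le CQ_m(u)$. For $u\le2$ this is obvious.

If $|x|\ge4y_m$, then $|x-ka|\ge|x|/2$, and so $\Sigma_m(x)\le4Q_m(u)y_m/|x|$. With $z_m:=(1+|x|)/y_m$, the two bounds give

$$\phi_\kappa(x)\frac m{b_m}\Sigma_m(x)\le C\,t_m^{\kappa-1}A_m(u)\,\min\{z_m^\kappa,z_m^{\kappa-1}\}.$$

Because $y_{2m}\ge\sqrt2\,y_m$ and $0<\kappa<1$, the minima have a bounded sum over $m$. Both assertions follow. □

**Proof of Theorem 3.** Write $\bar X_n$ for the sample mean and $\sigma^2$ for the variance of $F$.

(i) Assume (5), so that $\delta_K:=\sup_{m\ge K}A_m(1)\to0$. Condition (2) holds because $(1+\kappa)/2>\kappa$. Proposition 4 with $G=F$ gives (10), and it gives (11) when $G_n=F$. Thus (c) holds with derivative (1), and (d) follows from Lemma A1.

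For the bootstrap, set

$$t_{m,n}:=1+\sqrt{m/n},\qquad\Delta_{m,n}:=t_{m,n}^{\kappa-1}A_m\big(1+\sqrt m\,|\bar X_n|/t_{m,n}\big).$$

Apply Propositions 1 and 4 and Lemma A1 with $G_n=\widehat F_n$ and $\varepsilon_n=n^{-1/2}$. Outside a fixed null set, they show that $Z_n^*\rightsquigarrow\dot{\mathcal C}_{p;F}(B_F)$ along every subsequence on which

$$\lim_{K\to\infty}\limsup_n\ \sup_{m\ge K}\Delta_{m,n}=0.\tag{22}$$

We have $A_m(u)\le u^\kappa A_m(1)$ and $\sqrt m/t_{m,n}\le\sqrt{m\wedge n}$. Distinguishing $m\le\sqrt n$ from $m>\sqrt n$ gives

$$\sup_{m\ge K}\Delta_{m,n}\le\delta_K\big(1+n^{1/4}|\bar X_n|\big)^\kappa+\delta_{\sqrt n}\big(1+\sqrt n\,|\bar X_n|\big)^\kappa.$$

Both $n^{1/4}\bar X_n$ and the last term tend to zero in probability. Every subsequence therefore has a further subsequence on which (22) holds almost surely. This proves (e).

Conversely, (c) or (d) implies $A_m(1)\to0$, by Lemma A1 and Proposition 2 with $G_n=F$. Suppose that (e) holds and that $A_m(1)\ge\eta>0$ infinitely often. As in the proof of Theorem 2, we get $A_m(1+\sqrt m|\bar X_m|)\to0$ almost surely along a subsequence of these $m$. By (7), $A_m(u)\ge A_m(1)/(2u)$. Hence $\sqrt m|\bar X_m|\to\infty$ almost surely along this subsequence, which contradicts tightness.

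(ii) Since $F$ has a moment of order greater than two, the strong approximation of Komlós et al. (1976) and Major (1976) applies. We may thus assume that there is a standard Brownian motion $W$ with

$$n\bar X_n=\sigma W(n)+o(\sqrt n)\quad\text{almost surely}.\tag{23}$$

*Sufficiency.* Condition (6) implies $u_m(\eta)\to\infty$ for every $\eta$, and therefore (5). By (22), it suffices to show that $\sup_n\Delta_{m,n}\to0$ almost surely as $m\to\infty$.

Put $\gamma:=1-\kappa$ and $t:=t_{m,n}$. Let $u:=1+\sqrt m|\bar X_n|/t$ and $u':=1+\sqrt m|\bar X_n|/t^{1+\gamma}$. Then $u'\le u\le t^\gamma u'$. Since $Q_m$ is nonincreasing,

$$\Delta_{m,n}\le t^{-\gamma+\gamma\kappa}A_m(u')\le A_m(u'),\qquad u'\le1+\sqrt n\,|\bar X_n|\min\{m/n,n/m\}^{\gamma/2}.$$

Define

$$Y_m:=\sup_{s>0}\frac{|W(s)|}{\sqrt s}\min\{m/s,s/m\}^{\gamma/2}.$$

By (23), almost surely $\sup_nu'\le2+\sigma Y_m$ for all large $m$. The law of $Y_m$ does not depend on $m$, and $Y_m$ is finite by the laws of the iterated logarithm at zero and infinity. An almost surely finite supremum of a separable Gaussian process has a Gaussian tail bound (Fernique 1970). Thus

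$$\mathbb P\big[2+\sigma Y_m\ge u_m(\eta)\big]\le C\exp\big(-c\,u_m(\eta)^2\big).$$

As $u_m(\cdot)$ is nondecreasing, this is summable by (6) with $c\wedge\eta$ in place of $\eta$. By the Borel–Cantelli lemma, almost surely $\sup_nu'<u_m(\eta)$ for all large $m$. For these $m$ we have $\sup_n\Delta_{m,n}\le\eta$. Let $\eta\downarrow0$ along a sequence.

*Necessity.* Suppose that the series in (6) diverges for some $\eta$. Write $u_m:=u_m(\eta)$, and discard the $m$ with $u_m=\infty$. The variables $\xi_m:=(W(2m)-W(m))/\sqrt m$ are independent and standard normal, and $\mathbb P[|\xi_m|\ge y]\ge ce^{-y^2}$ for $y\ge0$. Hence, almost surely, $|\xi_m|\ge\sqrt\eta\,u_m$ infinitely often.

For all large $m$ of this kind, (23) and $u_m\ge1$ imply that $n=m$ or $n=2m$ satisfies

$$\sqrt m\,|\bar X_n|\ge c_0u_m,\qquad c_0:=\sigma\sqrt\eta/4.$$

Let $n(m)\ge m$ be the largest $n$ with this property, which exists because $\bar X_n\to0$. Finite variance gives $\sqrt n\,|\bar X_{n+1}-\bar X_n|\to0$ almost surely. By maximality of $n(m)$, eventually

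$$c_0u_m\le\sqrt m\,|\bar X_{n(m)}|\le2c_0u_m.$$

There is some $u\in[u_m,2u_m]$ with $A_m(u)>\eta$. By (7), $A_m(1+\sqrt m|\bar X_{n(m)}|)$ is therefore bounded away from zero along these $m$. Proposition 2, applied to $G_n=\widehat F_n$ along an increasing subsequence of the $n(m)$, shows that $Z_n^*$ does not converge in distribution in $\mathbf D_\kappa$. □

## 4. Conclusions

For $\lambda>1$ and nondegenerate claims, a moment of order $\kappa+\frac12$ of the claim number replaces the moment of order $1+\lambda$ required by Beutner and Zähle (2018), and no weight has to be given up. In the setting of Theorem 2, no smaller order suffices for the central limit theorem or for the bootstrap, and the exact requirement is the window condition (4). In the setting of Theorem 3, the two kinds of bootstrap consistency have different exact criteria.

The lower bounds concern the whole distribution function in $\mathbf D_\kappa$. A scalar functional of it, such as the Average Value at Risk, may need less. We have not determined exact statistical criteria for claims of infinite variance, for centered claims with $\kappa\notin(0,1)$, or for limits whose weighted tails are bounded but do not vanish.

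## Appendix A. Convergence in Distribution and the Delta-Method

We write $\xi_n\rightsquigarrow\xi$ if $\mathbb Ef(\xi_n)\to\mathbb Ef(\xi)$ for every bounded continuous $f$ that is measurable for the open-ball σ-algebra. On $\mathbf D_\kappa$, this σ-algebra is generated by the coordinates. Indeed, the norm is a supremum over rational arguments, and

$$\phi_\kappa(t)v(t)=\lim_{j\to\infty}\big(\|v+j\mathbb 1_{[t,t+1/j)}/\phi_\kappa\|_\kappa-j\big).$$

All processes considered above are thus measurable.

Beutner and Zähle (2018, Examples A1 and A2, Theorem A5) treat the following two settings.

1. The observations are i.i.d. with $F\in\mathbf F_{2\lambda}$. The resampling weights are Efron's or the normalized multipliers of their Setting S2, and $\widehat C_n:=\widehat F_n$.
2. The observations are strictly stationary and geometrically β-mixing, with $F\in\mathbf F_{q\lambda}$ for some $q>4$. The blockwise bootstrap is used with block lengths $\ell_n\nearrow\infty$, where $\ell_n=O(n^\gamma)$ for some $\gamma<\frac12$. Here $\widehat C_n$ is the bootstrap expectation of $\widehat F_n^*$.

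In both settings $\sqrt n(\widehat F_n-F)\rightsquigarrow B_F$. Moreover, for almost every sample sequence, $\|\widehat C_n-F\|_\lambda\to0$ and $\sqrt n(\widehat F_n^*-\widehat C_n)\rightsquigarrow B_F$. The convergence takes place in the space of càdlàg functions of finite $\|\cdot\|_\lambda$-norm. The limit $B_F$ is a centered Gaussian process with values in a separable measurable set, and in the first setting it is an $F$-Brownian bridge.

The map $v\mapsto\limsup_{|x|\to\infty}\phi_\lambda(x)|v(x)|$ is continuous and measurable, and it vanishes at $\sqrt n(\widehat F_n-F)$. Hence $B_F\in\mathbf D_\lambda$ almost surely.

**Lemma A1.** *Let $(G_n,\widetilde G_n)$ be either $(F,\widehat F_n)$, or $(\widehat C_n,\widehat F_n^*)$ for a fixed sample sequence as above. Assume (2). Assume also that (3) holds, with a continuous map $D:\mathbf D_\lambda\to\mathbf D_\kappa$, for all admissible sequences with these $G_n$ and $\varepsilon_n=n^{-1/2}$. Then*

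$$\sqrt n\big(\mathcal C_p(\widetilde G_n)-\mathcal C_p(G_n)\big)\rightsquigarrow D(B_F)\quad\text{in }\mathbf D_\kappa.$$

*The same holds along subsequences.*

**Proof.** We use the extended continuous mapping theorem of Beutner and Zähle (2016, Theorem C.1). It applies when $\xi_n\rightsquigarrow\xi$, the $\xi_n$ take values in sets $E_n$, and $\xi$ takes values in a separable measurable set $E_0$. It gives $h_n(\xi_n)\rightsquigarrow h(\xi)$, provided that $h_n(\xi_n)$ and $h$ are measurable and that $h_n(v_n)\to h(v)$ whenever $E_n\ni v_n\to v\in E_0$.

Take $\xi_n:=\sqrt n(\widetilde G_n-G_n)$, $E_n:=\{v:G_n+v/\sqrt n\in\mathbf F_\lambda\}$, $h_n(v):=\sqrt n(\mathcal C_p(G_n+v/\sqrt n)-\mathcal C_p(G_n))$ and $h:=D$, with $E_0\subset\mathbf D_\lambda$. □

**Remark A1.** If $\lambda>1$ and $\mathbb P[N>k]=o(k^{-\kappa})$, then $Z_n$ and $Z_n^*$ lie in $\mathbf D_\kappa$ by Proposition 1(i). By the argument just used for $B_F$, so does any limit in the larger space of Beutner and Zähle (2018), and (14) still follows. For such $N$, the failures of convergence in Theorems 2 and 3 therefore persist in that space.

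## Appendix B. Estimates for Random Walks

Keep the notation of Section 3. Since $F$ is nondegenerate, there are two bounded intervals at positive distance from each other, both of positive $F$-mass. For small $\delta$, every $G\in\mathcal U$ has the following two properties:

- It gives mass at least $c$ to each of the two intervals.
- It satisfies $\mathbb P[|S_1|>t]\le Ct^{-\lambda}$ for all $t>0$.

Parts (i) and (ii) below use only the first property. Part (iii), a bound of the type of Fuk and Nagaev (1971), uses only the second. For the classical inequalities in the proof, see Petrov (1995).

**Lemma A2.** *The following hold uniformly in $G\in\mathcal U$.*

*(i) $\sup_xg_k(x)\le C(1+k)^{-\nu/2}$.*

*(ii) For all $b,x\in\mathbb R$,*

$$g_k(x)\le\frac{C}{\phi_\lambda(x-kb)}+C(1+k)^{-\nu/2}\max_{j\le k}\mathbb P\big[|S_j-jb|>|x-kb|/4\big].$$

*(iii) For every $c_1>0$ there is a $C$ such that*

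$$\mathbb P\Big[\max_{j\le k}|S_j-ja_G|>t\Big]\le Ckt^{-\lambda}\qquad\text{for }k\ge1,\ t\ge c_1k^{1/\nu}.$$

**Proof.** (i) Every interval shorter than the distance between the two intervals has $G$-mass at most $1-c$. The Kolmogorov–Rogozin inequality therefore gives $\sup_y\mathbb P[S_k\in[y,y+1]]\le Ck^{-1/2}$. Hence, for $k\ge1$,

$$g_k(x)\le Ck^{-1/2}\sum_{0\le i\le\sqrt k}(1+i)^{-\lambda}+k^{-\lambda/2}\le Ck^{-\nu/2}.$$

(ii) The event $|S_k-kb|\le|x-kb|/2$ contributes the first term. Split $S_k-kb$ into two independent sums of $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ terms. On the complementary event, one of them exceeds $|x-kb|/4$ in absolute value. Condition on that sum and apply (i) to the other.

(iii) We may assume that $t$ is large and $kt^{-\lambda}$ is small, since otherwise the claim follows by enlarging $C$. Let $Y:=S_1\mathbb 1\{|S_1|\le t\}$. Then $k|\mathbb EY-a_G|$ is at most $Ckt^{1-\lambda}$ if $\lambda\ne1$, and at most $Ck\log t\le Ct^\nu\log t$ if $\lambda=1$. In both cases it is at most $t/2$.

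For $q\ge2$ with $q>\lambda$, the inequalities of Doob and Rosenthal bound the probability in question by

$$Ckt^{-\lambda}+Ct^{-q}\Big(k\,\mathbb E|Y|^q+(k\,\mathbb EY^2)^{q/2}\Big),$$

and $\mathbb E|Y|^q\le Ct^{q-\lambda}$. If $\lambda<2$, take $q=2$. If $\lambda\ge2$, then $k\le Ct$ and $\mathbb EY^2\le Ct^{1/2}$, and $q=4\lambda$ gives the claim. □
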